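# Learning General Halfspaces with Adversarial Label Noise in One Pass: Unconditional and Tight Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well online algorithms can learn general halfspaces with adversarial label noise under the Gaussian distribution. Online gradient descent is known to achieve a constant-factor approximation with $\widetilde O(d)$ samples. We show that every one-pass algorithm with $d^{2-\gamma}$ bits of memory needs $d^{\Omega(\gamma^2/\epsilon^2)}$ samples to reach error $(1+\epsilon)\mathrm{opt}+\epsilon$. With $\widetilde O(d^2)$ bits, linearly many samples suffice. For algorithms with nearly linear memory, we find the exact sample exponent of each approximation ratio; it is an integer. In particular, a ratio of $2.09$ already requires $d^{2-o(1)}$ samples. The lower bounds use no complexity assumption and allow any update rule. They follow from a general memory-sample lower bound for detecting a hidden direction whose low-degree moments vanish.

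## 1. Introduction

We study the limits of online algorithms for learning linear classifiers with adversarial label noise. We begin with the problem and the algorithm that motivates it.

### 1.1. Background and Motivation

A general halfspace, or Linear Threshold Function (LTF), is a classifier $\mathrm{sign}(w\cdot x-t)$ with $\|w\|=1$ and $t\in[-\infty,\infty]$. Under the Gaussian distribution, Diakonikolas, Kane, and Stewart (2018) learned general halfspaces to within a constant factor of the optimal error. Diakonikolas, Kontonis, Tzamos, and Zarifis (2022) then obtained this guarantee by online gradient descent on a sequence of non-convex losses. With a fresh batch at each step, their method reads each example once and keeps only $O(d)$ numbers. The following model contains every method of this kind.

**Definition 1.1** (One-Pass Learning with Adversarial Label Noise)**.** Let $\mathcal D$ be a distribution on $\mathbb R^d\times\{\pm1\}$ with standard normal $x$-marginal, and let $\mathrm{opt}$ be the least error of a halfspace under $\mathcal D$. A *one-pass algorithm with $S$ bits* reads i.i.d. examples $z_1,\dots,z_N$ and updates a state $v_i=A_i(v_{i-1},z_i)\in\{0,1\}^S$. Its output is a function of $v_N$. The updates and the output map are arbitrary measurable functions, and may depend on an unlimited random string. The algorithm is an *$(\alpha,\epsilon)$-learner* if, for every such $\mathcal D$, it outputs with probability at least $2/3$ a classifier with error at most $\alpha\,\mathrm{opt}+\epsilon$.

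The output need not be a halfspace. Throughout, $\alpha$ and $\epsilon$ are fixed and $d\to\infty$.

**Online Algorithms vs Statistical Queries.** The known evidence that small $\alpha$ is hard comes from statistical query (SQ) lower bounds (Diakonikolas et al., 2021) and cryptographic assumptions (Diakonikolas et al., 2023). Neither gives an unconditional bound for stochastic gradient methods, which see individual examples and can be stronger than SQ algorithms (Abbe et al., 2021).

**Motivation.** A better loss, a better optimizer, or a larger model might improve the approximation factor at no cost in samples. This leads to the following question.

*What approximation factor can an online algorithm achieve with a given number of samples?*

### 1.2. Our Results and Techniques

Our first result applies to every one-pass training procedure whose parameters and optimizer state occupy $d^{2-\Omega(1)}$ bits.

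**Theorem 1.2** (Quadratic Memory or Many Samples)**.** *There is a universal constant $c_0>0$ such that, for all $\gamma\in(0,1)$, $\epsilon\in(0,c_0\gamma]$, and sufficiently large $d$, every $(1+\epsilon,\epsilon)$-learner with $d^{2-\gamma}$ bits uses at least $d^{c_0\gamma^2/\epsilon^2}$ samples.*

The memory exponent $2$ is optimal: one can store $O(d/\epsilon^2)$ rounded examples and minimize the empirical error.

For nearly linear memory we obtain the exact sample exponent. Let $g\sim\mathcal N(0,1)$, and let $\mathrm{He}_m$ denote the Hermite polynomials. For $h:\mathbb R\to[-1,1]$, put $\mathrm{err}_t(h)=\mathbf E[1-h(g)\,\mathrm{sign}(g-t)]/2$. Define

$$
\alpha_j=\sup\left\{\frac{(1-|\mathbf E h(g)|)/2}{\mathrm{err}_t(h)}\ :\ t\in\mathbb R,\ \ \mathbf E[h(g)\mathrm{He}_m(g)]=0\text{ for }1\le m\le j\right\}.
$$

This is the worst ratio between the errors of the best constant and the best threshold when $j$ moments of the labels vanish. For $j\ge2$, the numbers $\alpha_j$ are finite and decrease to $1$ (Claim 4.1).

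**Theorem 1.3** (Exact One-Pass Tradeoff)**.** *Fix $j\ge2$.*

1. *For every $\epsilon>0$, there is an $(\alpha_j,\epsilon)$-learner with $O(d\log d)$ bits, $\widetilde O(d^{j-1})$ samples, and $O(d)$ arithmetic operations per sample.*
2. *For every $1\le\alpha<\alpha_j$, there is an $\epsilon>0$ such that, for all $\zeta\in(0,1/100]$ and sufficiently large $d$, every $(\alpha,\epsilon)$-learner with $d^{1+\zeta}$ bits uses at least $d^{(1-5\zeta)j}$ samples.*

Thus, if $\alpha_{j+1}\le\alpha<\alpha_j$ and $\epsilon$ is small, the sample complexity with nearly linear memory is $d^{j\pm o(1)}$. We show that $\alpha_2>2.09$. Hence no one-pass variant of online gradient descent with nearly linear memory achieves the factor $2.09$ with $d^{1.99}$ samples.

**Discussion.** Both lower bounds follow from a theorem that is not specific to halfspaces. Let $\mathbb S$ be the sphere of radius $\sqrt d$ in $\mathbb R^d$, with uniform probability measure $\sigma$.

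**Definition 1.4** (Hidden Direction Problem)**.** Under $P_0$, a sample $z=(x,y)$ consists of $x\sim\sigma$ and an independent label $y$ from any fixed distribution. For $W\in\mathbb S$, the distribution $P_W$ has density $1+\psi(W,z)$ relative to $P_0$, where $\psi(W,z)=\psi_y(W\cdot x/\sqrt d)$. The problem is *$(j,B)$-matched* if, for every $y$, we have $|\psi_y|,|\psi_y'|,|\psi_y''|\le B$, and $x\mapsto\psi(W,z)$ is orthogonal in $L^2(\sigma)$ to all polynomials of degree at most $j$. We write $P$ for the experiment that draws $W\sim\sigma$ once and then draws samples from $P_W$.

**Theorem 1.5** (Memory-Sample Lower Bound)**.** *Fix $j$ and $B$. Consider a one-pass algorithm with $S$ bits and $N\ge1$ samples for a $(j,B)$-matched problem. Suppose that one of the following holds.*

*(a) $S\le d^{2-\gamma}$ and $N\le d^{\gamma^2j/300-5}$, for a fixed $\gamma\in(0,1)$.*

*(b) $j\ge2$, $S\le d^{1+\zeta}$, and $N\le d^{(1-4\zeta)j}$, for a fixed $\zeta\in(0,1/60]$.*

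*Then the laws of the final state under $P$ and $P_0$ have total variation distance $o(1)$, uniformly over algorithms.*

The main obstacle comes from spherical caps. Restrict $W$ to a cap of measure $e^{-\ell}$, and $x$ to a cap of measure $e^{-d/\ell}$ with the same pole. Then $W\cdot x/\sqrt d$ shifts by a constant, and the matched moments no longer help. For this reason, the extractor criterion used for learning parities (Garg et al., 2018) gives no superlinear memory bound here.

We overcome this by proving two statements that support each other.

- While the likelihood ratio of an algorithm's state remains moderate, the algorithm cannot name a small cap containing $W$ (Proposition 3.4).
- If the posterior given any *two* states avoids small caps, then each unit of log-likelihood ratio costs a large amount of memory, nearly $d$ bits in case (b) (Proposition 3.6).

The posterior given two states is itself the posterior of a one-pass algorithm, namely one that remembers the earlier state. We can therefore apply both statements at the first time that a likelihood ratio becomes large.

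Our results concern a single pass, and the exponent is exact only for nearly linear memory. We do not optimize the dependence on $\epsilon$ in Theorem 1.3(1), which is very large.

### 1.3. Related Work

Approximation schemes are known for homogeneous halfspaces (Daniely, 2015) and for general Gaussian halfspaces (arXiv:2612.46328). Zheng (2026) obtains a constant factor for general halfspaces under log-concave marginals. Our hard instances use the moment-matching construction of Diakonikolas, Kane, and Stewart (2017), in the form used by Diakonikolas et al. (2021). The new contribution is their hardness for arbitrary algorithms with bounded memory.

Raz (2016) proved the first quadratic memory lower bound for learning, for parities. Sharan et al. (2019) treated high-accuracy linear regression. The closest earlier work is that of Dudeja and Hsu (2024). They obtain memory-sample tradeoffs for non-Gaussian component analysis from communication complexity, in a regime where the signal per sample decays polynomially with $d$. Agnostic learning with fixed $\epsilon$ requires a constant signal. Our high-moment potential in Section 3.2 is inspired by Raz (2017) and Garg et al. (2018). Charging information about individual samples to memory, as we do in Section 3.3, is a familiar idea in streaming (Braverman et al., 2020).

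For single-index models of exponent $j+1$, online SGD has sample complexity about $d^j$ (Ben Arous et al., 2021). Joshi et al. (2025) identified spherical harmonics as the appropriate basis for these models. They contrasted this rate with the $d^{(j+1)/2}$ rate of tensor unfolding. For the models of Definition 1.4, Theorem 1.5(b) shows that no one-pass algorithm with nearly linear memory improves on the SGD exponent. Barzilai and Shamir (2026) prove lower bounds outside the SQ framework for vanilla SGD.

Our algorithm combines the iterative subspace method of Diakonikolas et al. (2025) with a streaming form of alternating tensor power iteration (De Lathauwer et al., 2000).

## 2. Preliminaries

Integrals are over $\mathbb S$ with respect to $\sigma$. We use $P_0,P_W,P$ also for the laws of entire runs, and write $\mathbf E_0$ for expectation under $P_0$. Implicit constants may depend on the fixed parameters, but not on $d$ or on the algorithm. In lower bounds we fix the random string, so the algorithm is deterministic.

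For a unit vector $u$ and $a\ge0$, we have $\sigma\{u\cdot W\ge a\}\le e^{-a^2/2}$. We write $f_m$ for the degree-$m$ spherical harmonic component of $f$. The dimension $D_m$ of the degree-$m$ harmonics is nondecreasing in $m$, and is at least $(d/m)^m$. We use the following results.

**Fact 2.1** (Beckner, 1992)**.** *For $p\ge2$, we have $\|f_m\|_p\le p^{m/2}\|f_m\|_2$.*

**Fact 2.2** (Otto and Villani, 2000)**.** *Let $d\ge4$. Every distribution $\mu$ on $\mathbb S$ has a coupling $(x,x')$ with $\sigma$ such that $\mathbf E\|x-x'\|^2\le4\,\mathrm{KL}(\mu\|\sigma)$.*

Fact 2.2 is the transportation inequality for a manifold of Ricci curvature $(d-2)/d$.

**Fact 2.3** (Ganzburg, 2008; see Diakonikolas et al., 2021)**.** *Every polynomial $p$ of degree at most $j\ge1$ satisfies $\mathbf E|\mathrm{sign}(g)-p(g)|\ge c/\sqrt j$, for a universal constant $c>0$.*

## 3. Structural Result: Bounded Memory Cannot Detect a Hidden Direction

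In this section we prove Theorem 1.5. Set

$$
(\ell,R)=\big(\lceil d^{1-\gamma/2}\rceil,\ d^{\gamma/8}\big)\ \text{ in case (a)},\qquad(\ell,R)=\big(\lceil d^{2\zeta}\rceil,\ C\log d\big)\ \text{ in case (b)},
$$

where $C=C(j,B)$ is sufficiently large. Put $\eta^2=(\ell/d)^{j+1}$. In both cases,

$$
Nd\eta^2=o(1),\qquad R^2S/d=o(\ell).\tag{1}
$$

### 3.1. The Bias of a Sample

Call a function $f$ on $\mathbb S$ *flat* if $0\le f\le e^{3\ell}$ and $\int f\le1$. Its *bias* on a sample $z$ is

$$
F(z)=\int f(W)\psi(W,z).
$$

We first show that the bias is tiny on typical samples. Below, $\nabla$ is the gradient in $x$ along the sphere.

**Lemma 3.1** (Typical Samples)**.** *Let $f$ be flat, and fix $y$. Then $\int F=0$ and $\|F\|_2^2+\|\nabla F\|_2^2=O(\eta^2)$. In case (b), we also have $\sigma\{|F|>1/d\}\le2e^{-\ell^4}$.*

*Proof.* Suppose that $0\le f\le e^k$ and $\int f\le1$, with $k$ an integer. Hölder's inequality and Fact 2.1 give $\|f_m\|_2^2=\langle f,f_m\rangle\le e^{k/p}p^{m/2}\|f_m\|_2$. Taking $p=2k/m$ gives the first of the bounds

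$$
\|f_m\|_2^2\le(2ek/m)^m\quad(1\le m\le k),\qquad\sum_m\|f_m\|_2^2\le e^k.\tag{2}
$$

By the Funk–Hecke formula, $F=\sum_{m>j}\lambda_mf_m$. If $e_m$ is the degree-$m$ Laplace eigenvalue, Parseval's identity for $\psi$ and its gradient gives

$$
\sum_m\lambda_m^2D_m\le B^2,\qquad\sum_me_m\lambda_m^2D_m\le B^2.
$$

Hence both $\|F\|_2^2$ and $\|\nabla F\|_2^2$ are at most $B^2\max_{m>j}\|f_m\|_2^2/D_m$. By (2), this ratio is at most $(2ek/d)^{\min(m,k)}$. Taking $k=3\ell$ proves the first assertion.

In case (b), take $k=\ell^4$. Suppose that $\{F>1/d\}$ has measure at least $e^{-k}$, and let $f'$ be its normalized indicator. Apply (2) to both $f$ and $f'$. Since $j\ge2$,

$$
\frac1d<\langle F,f'\rangle\le B\Big(\sum_{m\ge3}\frac{\|f_m\|_2^2\|f'_m\|_2^2}{D_m}\Big)^{1/2}=O\big((k^2/d)^{3/2}\big).
$$

Here the terms with $m>k$ sum to at most $(e^2k/d)^k$. The right side is $o(1/d)$ because $\ell=O(d^{1/30})$, a contradiction. The negative tail is identical. □

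The next lemma bounds the bias on atypical samples. It is usually applied with $c\equiv0$.

**Lemma 3.2** (Atypical Samples)**.** *Let $f$ be flat, let $c:\mathbb S\to\mathbb R^d$ take finitely many values, and put $M(x)=\max_W|c(W)\cdot x|$. Suppose that $\rho\ge1$ and*

$$
\int f(W)\,\big(u\cdot(W-c(W))\big)^2\le\rho^2\quad\text{for every unit vector }u.
$$

*Then every distribution $\mu$ on samples satisfies*

$$
\mathbf E_\mu F\le O\Big(\frac{\rho^2\,\mathrm{KL}(\mu\|P_0)+\mathbf E_\mu M^2+\mathbf E_0M^2}{d}+d\eta^2\Big).
$$

*Proof.* Fix $y$, take $x,x'\in\mathbb S$, and put $\Delta=x-x'$. The formula for $F$ extends to $\mathbb R^d$, and we expand it around $x'$. The second-order remainder is at most

$$
\frac B{2d}\int f\,(W\cdot\Delta)^2\le\frac{3B}{2d}\big(\rho^2\|\Delta\|^2+M(x)^2+M(x')^2\big).
$$

The component of $\Delta$ normal to the sphere at $x'$ has length $\|\Delta\|^2/(2\sqrt d)$. The normal derivative of $F$ has absolute value at most $B(\rho+M(x')/\sqrt d)/\sqrt d$. Since $\|\Delta\|\le2\sqrt d$, we obtain

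$$
F(x)\le F(x')+\|\nabla F(x')\|\,\|\Delta\|+O\Big(\frac{\rho^2\|\Delta\|^2+M(x)^2+M(x')^2}{d}\Big).
$$

The middle term is at most $d\|\nabla F(x')\|^2+\|\Delta\|^2/d$. Couple $x\sim\mu(\cdot\mid y)$ with $x'\sim\sigma$ by Fact 2.2, apply Lemma 3.1, and average over $y$. □

### 3.2. Moderate Likelihood Ratios Exclude Small Caps

In this subsection the algorithm may have any finite number of states. Define

$$
\Lambda_i(W)=\frac{P_W(v_i)}{P_0(v_i)},\qquad\mathcal A_n=\{\Lambda_i(W)\le e^{2\ell}\text{ for all }i<n\}.
$$

We use the following truncations, each of which is determined by the state $v_i$:

$$
L_i(W)=\frac{P_W(v_i,\mathcal A_i)}{P_0(v_i)},\qquad\bar L_i=L_i\,\mathbb 1\{\Lambda_i\le e^{2\ell}\},\qquad X_i=\int\bar L_i.
$$

They satisfy $\bar L_i\le e^{2\ell}$ and

$$
L_{i+1}(W)=\mathbf E_0\big[\bar L_i(W)(1+\psi(W,z_{i+1}))\mid v_{i+1}\big]\le(1+B)e^{2\ell}.\tag{3}
$$

**Claim 3.3.** *For all $i\le N$, we have $\mathbf E_0X_i^2\le1+o(1)$.*

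*Proof.* The function $\bar L_i/(1+X_i)$ is flat. By (3), Jensen's inequality, and Lemma 3.1,

$$
\mathbf E_0X_{i+1}^2\le\mathbf E_0X_i^2+O(\eta^2)\,\mathbf E_0(1+X_i)^2.
$$

Now use $X_0=1$ and $N\eta^2=o(1)$. □

**Proposition 3.4** (No Small Caps)**.** *For every $n\le N$ and every unit vector $u=u(v_n)$,*

$$
P\big(\mathcal A_n,\ |u\cdot W|>R\big)\le(dN)^{-3}.
$$

*Proof in case (a).* Let $q$ be the largest even integer that is at most $\gamma j/10$. Let $\Pi$ be the projection onto polynomials of degree at most $q$. Their space has dimension $D=O(d^q)$. By rotation invariance, an orthonormal basis $p_1,\dots,p_D$ satisfies $\sum_kp_k^2\equiv D$, so $|p_k|\le\sqrt D$.

Define $U_0=1$ and $U_{i+1}=\mathbf E_0[U_i+\bar L_i\,\psi(\cdot,z_{i+1})\mid v_{i+1}]$. By (3) and induction, $U_i\ge L_i$. Since $\psi(W,z)$ has mean zero under $P_0$, Jensen's inequality gives

$$
\mathbf E_0\|\Pi U_{i+1}\|_2^2\le\mathbf E_0\|\Pi U_i\|_2^2+\sum_k\mathbf E_0\Big(\int\bar L_i\,p_k\,\psi(\cdot,z_{i+1})\Big)^2.
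$$

Split each $p_k$ into its positive and negative parts. Lemma 3.1 and Claim 3.3 bound the sum by $O(D^2\eta^2)$. Since $ND^2\eta^2=o(1)$, we get $\mathbf E_0\|\Pi U_n\|_2^2\le2$. Therefore

$$
P(\mathcal A_n,|u\cdot W|>R)\le R^{-q}\,\mathbf E_0\int U_n\,(u\cdot W)^q=O(d^{-\gamma q/8}).
$$

Finally, $\gamma q/8\ge\gamma^2j/80-1/4$, while $(dN)^3\le d^{\gamma^2j/100-12}$. □

The sharp exponent in case (b) needs an exponential tail bound. We first show that a moderately bounded density has light tails after subtracting a vector from a short list. Put $r=\log d$.

**Lemma 3.5** (Centering)**.** *Suppose that $0\le L\le e^{2\ell}$ and $\int L\le e^{r^2}$. There is a map $c$ with at most $e^{6\ell}$ values, each of norm at most $\ell$, such that $\|W-c(W)\|^2\le d$ and*

$$
\int L\,\mathbb 1\{|u\cdot(W-c(W))|>4r\}\le2e^{-r^2}\quad\text{for every unit vector }u.
$$

*Proof.* Start with $c\equiv0$. Call $W$ *active* if its center has moved fewer than $m=\lceil\ell/r^2\rceil$ times. Suppose that, for some unit $u$, the active points with $|u\cdot(W-c(W))|>4r$ have $L$-mass at least $e^{-r^2}$. Move each of their centers by $\pm4ru$, toward $W$. This decreases $\|W-c(W)\|^2$ by at least $16r^2$.

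The process stops after $T\le me^{2r^2}$ rounds. The number of centers is at most $(2T+1)^m\le e^{3r^2m}\le e^{6\ell}$, and each has norm at most $4rm\le\ell$.

An inactive point with center $c$ satisfies $\|W-c\|^2\le d-16r^2m$. This implies $W\cdot c/\|c\|\ge4r\sqrt m$, an event of measure at most $e^{-8r^2m}$. Thus the inactive points have total $L$-mass at most $e^{2\ell+3r^2m-8r^2m}\le e^{-r^2}$. □

*Proof of Proposition 3.4 in case (b).* We discard samples aligned with a center, bound the mass of one fixed cap, and then pass to all caps.

**Discarding aligned samples.** At a state with $X_i\le e^{r^2}$, apply Lemma 3.5 to $\bar L_i$, and let $G(v_i)=\{x:M(x)\le4\ell^{3/2}\}$. A union bound over the centers gives $\sigma(G^c)\le2e^{-2\ell}$ and $\mathbf E_0M^2=O(\ell^3)$. At other states, let $G(v_i)$ be empty.

Let $\mathcal A'_n$ be the event that $\mathcal A_n$ holds and $x_{i+1}\in G(v_i)$ for all $i<n$. By Claim 3.3,

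$$
P(\mathcal A_n\setminus\mathcal A_n')\le\sum_{i<n}\Big(\mathbf E_0\big[X_i\mathbb 1\{X_i>e^{r^2}\}\big]+O(e^{-2\ell})\Big)=O(Ne^{-r^2}).\tag{4}
$$

Define $L'_i$ and $\bar L'_i$ using $\mathcal A'_i$ in place of $\mathcal A_i$. They satisfy (3) with an additional factor $\mathbb 1\{x_{i+1}\in G(v_i)\}$.

**One fixed cap.** For a unit vector $\theta$, put

$$
Y_i(\theta)=e^{-r^2/2}+\int L_i'\,\mathbb 1\{\theta\cdot W>r\}.
$$

Fix a state with $X_i\le e^{r^2}$, and let $F$ be the bias of $f=\bar L'_i\,\mathbb 1\{\theta\cdot W>r\}/Y_i$. Since $f\le e^{r^2/2}\bar L_i$, this function is flat and satisfies the hypothesis of Lemma 3.2 with $\rho^2=17r^2$.

Apply that lemma to $P_0$ conditioned on $G\cap\{F>\beta\}$. It gives constants $c_1\in(0,1)$ and $C_1$ such that

$$
P_0(G,\ F>\beta)\le e^{-2c_1\beta d/r^2}\qquad\text{for all }\beta\ge\beta_0:=C_1\ell^3/d.\tag{5}
$$

Let $\lambda=c_1d/r^2$. We bound $\mathbf E_0[e^{\lambda F}\mathbb 1_G]$ in three ranges.

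- Where $|F|\le1/d$, use $e^s\le1+s+s^2$. The quadratic is positive everywhere, so Lemma 3.1 bounds this contribution by $1+O(\lambda^2\eta^2)$.
- Where $|F|>1/d$ and $F\le\beta_0$, Lemma 3.1 gives at most $2e^{C_1\ell^3-\ell^4}$.
- Where $F>\beta_0$, inequality (5) gives at most $2e^{-\lambda\beta_0}$.

The last two bounds, and $\sigma(G^c)$, are $d^{-\omega(1)}$.

By the recursion for $L'_i$, the variable $Y_{i+1}$ is at most the conditional expectation, given $v_{i+1}$, of a variable that equals $Y_i(1+F)$ on $G$ and $Y_i$ off $G$. Jensen's inequality now gives

$$
\mathbf E_0Y_{i+1}^\lambda\le(1+O(\lambda^2\eta^2))\,\mathbf E_0Y_i^\lambda.
$$

We have $Y_0\le2e^{-r^2/2}$ and $N\lambda\eta^2=o(1)$. Hence $\mathbf E_0Y_n^\lambda\le(3e^{-r^2/2})^\lambda$. Call $\theta$ *heavy* if $Y_n(\theta)\ge e^{-r^2/4}$. By Markov's inequality, each fixed $\theta$ is heavy with $P_0$-probability at most $e^{-c_1d/5}$.

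**All caps.** Except on a set of states of $P_0$-probability at most $e^{-c_1d/10}$, the heavy directions have measure at most $e^{-c_1d/10}$. By (3), the probability under $P$ that $\mathcal A'_n$ holds and $v_n$ is exceptional is $e^{-\Omega(d)}$.

Consider any other state, and put $\delta=\sqrt{c_1/20}$. Suppose that a unit vector $u$ satisfies

$$
\int L'_n\,\mathbb 1\{u\cdot W>r/\delta\}\ge2e^{-r^2/4}.
$$

For a unit vector $\theta$ with $\theta\cdot u\ge\delta$, let $\theta^*=2(\theta\cdot u)u-\theta$. The caps $\{\theta\cdot W>r\}$ and $\{\theta^*\cdot W>r\}$ cover $\{u\cdot W>r/\delta\}$. So one of $\theta,\theta^*$ is heavy. At least half of $\{\theta:\theta\cdot u\ge\delta\}$ is therefore heavy. This set has measure $(1-\delta^2)^{d/2}d^{-O(1)}\ge2e^{-c_1d/20}$, a contradiction.

Applying this to both $u$ and $-u$ gives $P(\mathcal A'_n,|u\cdot W|>r/\delta)\le4e^{-r^2/4}+e^{-\Omega(d)}$. Together with (4), the total is $d^{-\omega(1)}$. We may take $C=1/\delta$. □

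### 3.3. Bounded Memory Keeps Likelihood Ratios Moderate

We now use the memory bound. For $0\le a<b\le N$, define

$$
\Lambda_{a,b}=\frac{P_W(v_b\mid v_a)}{P_0(v_b\mid v_a)}.
$$

**Proposition 3.6** (Likelihood Ratio Bound)**.** *With $P$-probability at least $1-1/d$, we have $\Lambda_{a,b}\le e^\ell$ for all $a<b$.*

*Proof.* Suppose not, and consider the first time $b$ at which the bound fails. There are fixed $a<b$ for which the event

$$
\mathcal E=\{\Lambda_{a,b}>e^\ell,\ \text{ and }\Lambda_{i,i'}\le e^\ell\text{ for all }i<i'<b\}
$$

has probability at least $e^{-\kappa}$, where $\kappa=\log(dN^2)=O(\log d)$. Let $Q=P(\cdot\mid\mathcal E)$, so that $Q\le e^\kappa P$ and $\mathrm{KL}(Q\|P)\le\kappa$. Write $s=v_b$. We show that $\mathbf E_Q\log\Lambda_{a,b}=o(\ell)$, which is a contradiction.

**Posteriors given two states.** For $a<i\le b$, let $f^{(i)}$ be the density of $Q(W\mid v_{i-1},s)$. Call it *good* if it is flat and $\int f^{(i)}(u\cdot W)^2\le2R^2$ for every unit $u$.

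Consider the algorithm that runs ours and also remembers $v_{i-1}$. Its likelihood ratio at time $n$ is $\Lambda_{0,n}$ for $n<i$, and $\Lambda_{0,i-1}\Lambda_{i-1,n}$ otherwise (with $\Lambda_{0,0}=1$). Hence $\mathcal E$ is contained in its event $\mathcal A_b$. By (3),

$$
f^{(i)}\le e^\kappa(1+B)e^{2\ell}\,\frac{P_0(v_{i-1},s)}{Q(v_{i-1},s)}.
$$

The last ratio exceeds $e^{\ell/2}$ with $Q$-probability at most $e^{-\ell/2}$. Otherwise $f^{(i)}$ is flat.

Next, apply Proposition 3.4 to this algorithm, with $u$ a top eigenvector of $\int f^{(i)}WW^\top$. It gives

$$
\mathbf E_Q\big[(u\cdot W)^2\mathbb 1\{|u\cdot W|>R\}\big]\le de^\kappa(dN)^{-3}=\frac1{dN}.
$$

By Markov's inequality,

$$
\sum_iQ(f^{(i)}\text{ is not good})=o(1).\tag{6}
$$

**A chain rule.** Define the following functions of $(v_{i-1},s)$:

$$
k_i=\mathrm{KL}\big(Q(z_i\mid v_{i-1},s)\,\|\,P_0\big),\qquad k_i'=\mathop{\mathbf E}_{W\sim f^{(i)}}\mathrm{KL}\big(Q(z_i\mid v_{i-1},s,W)\,\|\,P_W\big).
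$$

For $*\in\{0,W\}$, put $\chi_i^*=P_*(s\mid v_i)/P_*(s\mid v_{i-1})$. By Bayes' rule and the Markov property, $\chi_i^*$ is the density of $P_*(z_i\mid z_{<i},s)$ relative to $P_*(z_i)$. It depends on $z_{<i}$ only through $v_{i-1}$. These densities telescope:

$$
\prod_{a<i\le b}\chi_i^*=\frac1{P_*(s\mid v_a)},\qquad\log\Lambda_{a,b}=\sum_i\big(\log\chi_i^0-\log\chi_i^W\big).
$$

Nonnegativity of relative entropy gives $\mathbf E_Q\log\chi_i^0\le\mathbf E_Qk_i$. Convexity of relative entropy gives

$$
\mathbf E_Q[k'_i-\log\chi_i^W]\le\mathbf E_Q\,\mathrm{KL}\big(Q(z_i\mid z_{<i},s,W)\,\|\,P(z_i\mid z_{<i},s,W)\big).
$$

By the chain rule, the right sides sum to at most $\mathrm{KL}(Q\|P)\le\kappa$. Consequently,

$$
\mathbf E_Q\log\Lambda_{a,b}\le\kappa+\sum_i\mathbf E_Q[k_i-k'_i],\tag{7}
$$

$$
\sum_i\mathbf E_Qk_i'\le\kappa+\mathbf E_Q\log\frac1{P_W(s\mid v_a)}\le2\kappa+H_Q(s\mid v_a,W)\le2\kappa+S.\tag{8}
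$$

**The cost of information about $W$.** Fix $(v_{i-1},s)$. Let $\mu=Q(z_i\mid v_{i-1},s)$, and let $F$ be the bias of $f^{(i)}$. Drawing $W\sim f^{(i)}$ and then $z\sim P_W$ produces the marginal $(1+F)P_0$. Data processing therefore gives

$$
k_i'\ge\mathrm{KL}\big(\mu\,\|\,(1+F)P_0\big)=k_i-\mathbf E_\mu\log(1+F).
$$

Thus $k_i-k_i'\le\mathbf E_\mu F\le B$ always. If $f^{(i)}$ is good, Lemma 3.2 with $c\equiv0$ gives $k_i-k'_i\le O(R^2k_i/d+d\eta^2)$. Since $R^2=o(d)$, this rearranges to

$$
k_i-k_i'\le O\big(R^2k_i'/d+d\eta^2\big).
$$

Combining this with (6), (7), (8), and (1),

$$
\mathbf E_Q\log\Lambda_{a,b}\le\kappa+O\Big(\frac{R^2(S+\kappa)}d+Nd\eta^2\Big)+o(1)=o(\ell).\qquad\square
$$

### 3.4. Proof of Theorem 1.5

Proposition 3.6 gives $\mathbf E_0X_N\ge1-1/d$. With Claim 3.3, this yields $\mathbf E_0(X_N-1)^2=o(1)$. Since $P(v_N)/P_0(v_N)\ge X_N$, the total variation distance is at most $\mathbf E_0(1-X_N)_+=o(1)$. □

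## 4. Learning LTFs in One Pass

We now prove Theorems 1.2 and 1.3. We first record the properties of $\alpha_j$ stated in the introduction.

**Claim 4.1.** *We have $2.09<\alpha_2<\infty$, and $\alpha_j$ decreases to $1$.*

*Proof.* Monotonicity is immediate, and $h=0$ shows that $\alpha_j\ge1$. The odd function $h(g)=\mathrm{sign}(g)\,\mathrm{sign}(\sqrt{2\ln2}-|g|)$ has $\mathbf E[gh(g)]=0$. It gives $\alpha_2\ge1/(4\Pr[g>\sqrt{2\ln2}])>2.09$.

Let $j\ge2$, and let $y$ be a label with conditional mean $h(g)$. Moment matching gives $\mathbf E[g^2\mathbb 1\{y=1\}]=\Pr[y=1]$. For $t>1$, Markov's inequality then gives $\mathrm{err}_t(h)\ge(1-t^{-2})\Pr[y=1]$. By symmetry, the ratio defining $\alpha_j$ is at most $1/(1-t^{-2})$ whenever $|t|>1$.

For bounded $t$, use weak-* compactness. The error is bounded away from zero, since a finite threshold has nonzero first moment. As $j\to\infty$, every limit of admissible functions is constant, and its ratio is at most $1$. □

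### 4.1. Proof of the Lower Bounds

Suppose that $h$ has vanishing Hermite coefficients of degrees $1,\dots,j$, and that its mean $\bar h$ satisfies

$$
\alpha\,\mathrm{err}_t(h)+3\epsilon<(1-|\bar h|)/2.\tag{9}
$$

We turn an $(\alpha,\epsilon)$-learner into a distinguisher for a matched problem.

Apply a small amount of Ornstein–Uhlenbeck smoothing to $h$, and multiply it by a constant slightly below $1$. This preserves (9) and the vanishing coefficients. It also gives $\|h\|_\infty<1$ and bounded first and second derivatives.

Fix smooth, compactly supported functions $\varphi_0,\dots,\varphi_j$ for which the matrix $(\mathbf E[\varphi_k(g)g^m])_{0\le k,m\le j}$ is invertible. For $x\sim\sigma$, the law of $x_1$ converges to $\mathcal N(0,1)$, together with all its moments. We can therefore add a combination of the $\varphi_k$, with $o(1)$ coefficients, to obtain $h_d:\mathbb R\to[-1,1]$ such that

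$$
\int(h_d(x_1)-\bar h)\,x_1^m=0\qquad(0\le m\le j).
$$

Averaging over the rotations that fix the first axis shows that $h_d(x_1)-\bar h$ is orthogonal to every polynomial of degree at most $j$.

Let $y$ have mean $\bar h$ under $P_0$, and put $\psi_y=y(h_d-\bar h)/(1+y\bar h)$. This problem is $(j,B)$-matched, with $B$ independent of $d$. Under $P_W$, the point $x$ is uniform and $\mathbf E[y\mid x]=h_d(W\cdot x/\sqrt d)$.

The distinguisher rescales each $x$ to an independent Gaussian radius and passes the example to the learner. The marginal is then exactly standard normal. Under $P_W$, we have $\mathrm{opt}\le\mathrm{err}_t(h)+o(1)$. Under $P_0$, every classifier has error at least $(1-|\bar h|)/2$.

By (9), counting the mistakes of the learned classifier on $\lceil\log d\rceil$ further examples distinguishes $P$ from $P_0$ with advantage $2/3-o(1)$. This needs $O(\log\log d)$ additional bits.

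*Proof of Theorem 1.3(2).* If $\alpha<\alpha_j$, then (9) holds for some $h,t$ and $\epsilon>0$. Apply Theorem 1.5(b) with $1.1\zeta$ in place of $\zeta$. □

*Proof of Theorem 1.2.* By Fact 2.3 and $L^1$–$L^\infty$ duality, there is an $h$ with $|h|\le1$ that is orthogonal to all polynomials of degree at most $j$ and has $\mathbf E[h(g)\,\mathrm{sign}(g)]\ge c/\sqrt j$. For a suitable $j=\Theta(1/\epsilon^2)$, we get $\bar h=0$ and $\mathrm{err}_0(h)\le1/2-10\epsilon$. So (9) holds with $\alpha=1+\epsilon$. Apply Theorem 1.5(a) with $\gamma/2$ in place of $\gamma$. □

### 4.2. The Matching Algorithm

Let $H_m(x)$ be the order-$m$ Hermite tensor, so that $H_m(x)[v,\dots,v]=\mathrm{He}_m(v\cdot x)$ for unit $v$. Put $T=\mathbf E[yH_m(x)]$. Bessel's inequality gives $\|T\|_F^2\le m!$.

We write $T[u_{-a}]$ for the vector obtained by contracting $T$ with all of $u_1,\dots,u_m$ except $u_a$. For vectors in the unit ball, the one-sample estimate $yH_m(x)[u_{-a}]$ has covariance at most $m!\,I$. It can be computed with $O(d)$ operations, so $T$ need never be stored.

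**Algorithm 1** (Streaming Power Iteration, $m\ge2$)

1. Draw $u_1,\dots,u_m$ independently from $\mathcal N(0,I/(4d))$, and project them onto the unit ball.
2. Repeat $\lceil\log_2d\rceil$ times. For $a=1,\dots,m$:
   - Estimate $T[u_{-a}]$ by an average over $\lceil d^{m-1}\log^8d\rceil$ fresh examples.
   - Multiply the estimate by $\beta=d^{(m-2)/2}\log d$, and let $u_a$ be its projection onto the unit ball.
3. Return $u_1,\dots,u_m$.

For $m=1$, we instead return the normalized average of $yx$ over $\lceil d\log d\rceil$ examples.

**Lemma 4.2** (Finding a Correlated Polynomial)**.** *Fix $m$ and $\tau>0$. Suppose that $|T[v,\dots,v]|\ge\tau$ for some unit vector $v$. With probability $\Omega(1)$, the output satisfies $|T[u_1,\dots,u_m]|\ge2^{-m-2}\tau$.*

*Proof.* For $m=1$, this follows from the covariance bound. Let $m\ge2$, and let $K$ be a large constant. Condition on the event, of constant probability, that all initial vectors have $u_a\cdot v\ge K^2/\sqrt d$. With probability $1-o(1)$, the initial projections have no effect.

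Write $u_a=\mu_a+s_a\xi_a$. Initially, $\mu_a$ is the component along $v$, and $s_a=1$. After an update, $s_a\le1$ is the scaling made by the projection, $\mu_a=s_a\beta T[u_{-a}]$, and $\xi_a$ is $\beta$ times the sampling error.

Given the past, each $\xi_a$ has mean zero. Its covariance is at most $I/d$ initially, and $O(I/(d\log^6d))$ afterward. Put $\nu_a=K/\sqrt d$ in the first case and $\nu_a=1/(\sqrt d\log^2d)$ in the second.

Contracting a fixed tensor with a centered vector of covariance at most $sI$ multiplies its squared Frobenius norm by at most $s$ in expectation. Apply this in chronological order, and then use Markov's inequality. With probability $1-O(1/K^2)-O(1/\log d)$, all sampling errors have $\|\xi_a\|\le1/2$, and at every step

$$
\|T[\xi_a:a\in J]\|_F\le\prod_{a\in J}\nu_a\qquad\text{for all nonempty }J.
$$

Work on this event, and let $\hat\mu_a=\mu_a/\|\mu_a\|$. We maintain inductively that $\|\mu_a\|\ge K^2/\sqrt d$. By multilinearity,

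$$
T[u_{-a}]=\big(T[\hat\mu_{-a}]+e\big)\prod_{b\ne a}\|\mu_b\|,
$$

where $\|e\|=O(1/K)$ during the first sweep and $\|e\|=O(1/\log^2d)$ afterward. Thus an update decreases $|T[\hat\mu_1,\dots,\hat\mu_m]|$ by at most $2\|e\|$. The total decrease is $O(1/K+1/\log d)\le\tau/4$. In particular, $\|T[\hat\mu_{-a}]+e\|\ge\tau/2$ at every step.

If the projection changes the estimate, then the new vectors satisfy $\|u_a\|=1$ and $\|\mu_a\|\ge1/2$. Otherwise,

$$
\|\mu_a\|\ge\frac{\beta\tau}2\prod_{b\ne a}\|\mu_b\|\ge2\min_{b\neq a}\|\mu_b\|.
$$

This completes the induction. It also shows that the smallest signal norm doubles in each sweep until it reaches $1/2$, and then stays at least $1/2$. Expanding $T[u_1,\dots,u_m]$ in the same way proves the lemma. □

Let $\epsilon'$ be a sufficiently small constant multiple of $\epsilon/\alpha_j$. By weak-* compactness, there is a $\tau>0$ with the following property. If $|h|\le1$ and $|\mathbf E[h(g)\mathrm{He}_m(g)]|\le\tau$ for $1\le m\le j$, then

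$$
(1-|\mathbf Eh(g)|)/2\le\alpha_j\,\mathrm{err}_t(h)+\epsilon'\qquad\text{for all }t\in[-\infty,\infty].\tag{10}
$$

Put $\tau'=2^{-j-2}\tau$.

**Algorithm 2** (One-Pass Learner)

1. Start with the subspace $V=\{0\}$.
2. Repeat $\lceil j!/(\epsilon'\tau'^2)\rceil+1$ times:
   - Tile a box in $V$ of Gaussian mass at least $1-\epsilon'$ by cubes of diameter at most $\epsilon'$.
   - Record the classifier that predicts the empirical majority label on each cube, and $+1$ outside the box.
   - For each cube $C$ and each $m\le j$, run Algorithm 1 repeatedly on $(x_{V^\perp},y)$, using the examples with $x_V\in C$.
   - Add all returned vectors to $V$.
3. Return the recorded classifier with the least error on fresh examples.

*Proof of Theorem 1.3(1).* Conditioned on a cube $C$, the vector $x_{V^\perp}$ is standard normal. Call $C$ *active* if one of its conditional tensors of order at most $j$ satisfies the hypothesis of Lemma 4.2. A constant number of repetitions and validation samples ensures the following with probability at least $0.9$: the lemma succeeds on every active cube, and all majority and error estimates are accurate to within $\epsilon'$.

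For each active cube, a successful run gives a function

$$
p_C(x)=\mathbb 1\{x_V\in C\}\,H_m(x_{V^\perp})[u_1,\dots,u_m]
$$

with $|\mathbf E[yp_C]|\ge\tau'\Pr[C]$ and $\mathbf Ep_C^2\le j!\Pr[C]$. These functions are orthogonal to each other and to all functions of $x_V$. They depend only on the enlarged subspace.

By Bessel's inequality, the energy $\mathbf E[\mathbf E[y\mid x_V]^2]$ increases by at least $\tau'^2/j!$ times the mass of the active cubes. The energy is at most $1$. So in some round the active cubes have mass at most $\epsilon'$.

In that round, take an optimal halfspace and replace $x_V$ by the center of its cube. This changes the prediction only within distance $\epsilon'$ of the separating hyperplane, a set of mass at most $\epsilon'$. On each cube, the resulting classifier is a constant or a threshold in a single direction $v\in V^\perp$.

On an inactive cube, (10) applies to $h(g)=\mathbf E[y\mid v\cdot x=g,\ x_V\in C]$. Summing over the cubes, the recorded classifier has error at most $\alpha_j(\mathrm{opt}+\epsilon')+O(\epsilon')$. The final selection adds $O(\epsilon')$, so the output has error at most $\alpha_j\mathrm{opt}+\epsilon$.

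The dimension of $V$, the number of cubes, and their inverse masses are bounded in terms of $j$ and $\epsilon$. Hence the algorithm uses $\widetilde O(d^{j-1})$ examples, stores $O(d)$ numbers, and performs $O(d)$ operations per example. When orthonormalizing, we omit vectors within distance $1/d$ of the current span, which changes each energy increment by $o(1)$. All estimates above tolerate a sufficiently small inverse-polynomial rounding error, so $O(\log d)$ bits per number suffice. □
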